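# Avalanches, Pareto's Law and the Fragility of Competitive Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium selection for the Langevin dynamics of Marsili and Zhang, with $n$ players, non-negative strategies and independent shocks. The noise tends to zero at fixed, large $n$. Their free energy predicts barriers proportional to $n$ between Nash equilibria. We prove that this fails at competitive equilibria when payoffs are concave and marginal payoffs fall superlinearly with a player's own output. If there is a stable non-competitive equilibrium of lower output, satisfying a mild growth condition, the barrier is $o(n)$ and the competitive equilibrium is never selected. For the bistable tragedy of the commons with a convex tax of degree $d>3$, the barrier has exact order $n^{1/(d-1)}$ and the Pareto dominant equilibrium is selected. In this game we also consider the configurations of least Cournot potential from which competition collapses without further noise. They obey Pareto's law, with exponent $2-2/d$, from the largest player down to a finite fraction of the population. For the quartic tax of Marsili and Zhang the two exponents are $1/3$ and $3/2$.

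## 1. Introduction

A market with many participants can have several stable states, and small errors decide which one prevails in the long run. Marsili and Zhang [1, 2] proposed to treat these errors as thermal noise. Each player follows the gradient of a payoff that depends on his own output and on the average output $\bar x$, and he receives random shocks of strength $D$.

Two themes run through their work. The first is that *competitive* equilibria, where a common resource is nearly exhausted, have fluctuations that grow with the number $n$ of players. This reminded them of Pareto's law, although the fluctuations they computed are gaussian.

The second is a free energy $F(\bar x)$, meant to select among equilibria and to give transition times $\exp(n\Delta F/D)$. They derived it by assuming that all players stay close to the average, and they warned that this might fail during a transition.

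We show that the first effect destroys the second. At a competitive equilibrium it costs almost nothing to concentrate output in a few hands. A small rise in the price then makes the largest players cut back. This raises the price further and sets off the next largest.

The main results, all for $D\to0$ at fixed large $n$, are the following.

1. In concave games with superlinear marginal payoffs, the cost of passing from a competitive equilibrium to a stable non-competitive one of lower output is $o(n)$. Under a mild growth condition, the competitive equilibrium has exponentially small stationary weight (Theorem 1).
2. In the bistable commons with a convex tax of degree $d>3$, this cost has order $n^{1/(d-1)}$. The Pareto dominant equilibrium is selected, even where $F$ predicts the competitive one (Theorem 2).
3. In the same game, every escape with a cost of this order passes through a size distribution that is at least as heavy as a Pareto law of exponent $2-2/d$, in an integrated sense (Theorem 3).
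4. The critical nuclei of this game obey that law, with upper and lower bounds matching up to constants (Theorem 4). They are the most probable configurations, in the stationary state of the untaxed market, that collapse without further noise once the tax applies.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 treats general games. Section 5 computes the barrier in the commons, and Section 6 derives Pareto's law. The last section states what remains open.

## 2. Noise and equilibrium selection

Selection by vanishing noise goes back to Foster and Young [3], who used the theory of Freidlin and Wentzell [4]. For large populations, explicit answers are known mainly for potential games and games with two strategies [5, 6]. There the barriers are proportional to $n$, as in the mean field theory of tunnelling [7]. The games considered here have no potential in general. We know of no earlier rigorous treatment of the selection problem of [1].

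Two of our ingredients are borrowed from this literature. Section 4.3 is a version of Ellison's comparison of radius and coradius [8]. The idea that drift along a set of equilibria can make escape cheap appears in the work of Nöldeke, Binmore and Samuelson [9, 10]. Nicole and Sollich [11] study the related fact that, in a large aggregative game, an equilibrium may leave the distribution of strategies undetermined. Our conclusion contrasts with that of Vega-Redondo [12], in whose Cournot model imitation selects the competitive output.

Pareto tails are usually derived from multiplicative noise [13]. Here the noise is additive, and the tail is the cheapest one that sustains an avalanche. This is closer in spirit to marginal stability in glasses [14] and to power laws produced by optimization [15]. Our nuclei are analogous to the minimal seeds of fluid dynamics [16].

## 3. The model

### 3.1. Dynamics and action

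Player $i$ chooses a size $x_i\ge0$ and receives $u_i=-B(x_i,\bar x)$, where $B$ is $C^2$. A bar denotes an average over players, $\mathbf 1=(1,\dots,1)$, and $B_{j,k}=\partial_x^j\partial_y^kB(x,y)$. The dynamics is

$$dx_i=f_i\,dt+\sqrt{2D}\,dW_i,\qquad f_i=-B_{1,0}(x_i,\bar x)-\tfrac1nB_{0,1}(x_i,\bar x),\tag{1}$$

with independent Brownian motions and reflection at $x_i=0$. The *free flow* is the case $D=0$.

The *control* of an absolutely continuous path is $w_i=\dot x_i-f_i$, except that $w_i=0$ when $x_i=0$ and $f_i<0$. Its *action* is

$$I=\frac14\int\sum_iw_i^2\,dt.$$

We use the standard large deviation estimates [4, 17]. They hold as $D\to0$ at fixed $n$, on a fixed time interval, for the process stopped on leaving a bounded set, uniformly in the initial point:

- The probability of following a given path within a given distance is at least $e^{-(I+o(1))/D}$.
- The probability of being farther than a given distance from all paths of action at most $A$ is at most $e^{-(A-o(1))/D}$.

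The *barrier* from one state to another is the infimum of the action of paths joining them. To leading order the free energy of [1] is $U(y)=\int^yB_{1,0}(z,z)\,dz$. The predicted barrier $n\Delta U$ is the one obtained when all players move together.

Throughout, $n$ is large and $C$ denotes positive constants independent of $n$.

### 3.2. The commons with taxes

Let $p=1-\bar x$ be the profit margin and $\pi_i=x_ip$ the profit. The payoff is

$$u_i=\pi_i-\frac a2\pi_i^2-\frac bd|\pi_i|^d,\qquad a\ge0,\quad b>0,\quad d>3.\tag{2}$$

Its derivative in the profit is $\psi(\pi)=1-a\pi-b\pi|\pi|^{d-2}$, which has a single zero $c$. **We assume $c<1/4$** whenever we discuss this game. The drift is $f_i=f(x_i,p)$, where

$$f(x,p)=(p-x/n)\,\psi(xp).$$

The competitive equilibrium is $y_0\mathbf 1$, with $y_0=n/(n+1)$. Put $y_\pm=(1\pm\sqrt{1-4c})/2$. Then $y_-\mathbf 1$ is a second stable equilibrium. It is Pareto dominant, since everyone gets the largest possible payoff.

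The quartic example of [1], for $b\le c^{-3}$, is the case $d=4$ and $a=(1-bc^3)/c$. In it, $U$ favours the competitive equilibrium when $c$ is close to $1/4$. As $b\to0$ the condition becomes $c>2/9$.

We record three inequalities, valid for $x,p\ge0$:

$$f\le p\quad\text{if }x\le np,\tag{3}$$

$$-f\le-\frac p2+\frac xn+C_0\,p^dx^{d-1}1_{x\le np},\tag{4}$$

$$\partial_xf\le-1/n\quad\text{if }x\le np/2.\tag{5}$$

The first two follow from $\frac12-C_0\pi^{d-1}\le\psi(\pi)\le1$ for $\pi\ge0$. For the third, $p-x/n\ge x/n$ gives $n\partial_xf\le\pi\psi'-\psi\le-1$.

The following scales will appear:

$$\mu=2-\frac2d,\qquad L=n^{1/\mu},\qquad P=\frac Ln=L^{1-\mu},\qquad PL=nP^2=n^{1/(d-1)}.$$

Their heuristic meaning is simple. At margin $q$, the tax moves a player of size $\ell$ appreciably in unit time when $q^d\ell^{d-2}=1$, that is, when $q=\ell^{1-\mu}$. To double the margin, such players must hold a share $q$ of the output, so there must be $n\ell^{-\mu}$ of them. The largest then has size $L$, and he is set off at margin $P$.

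## 4. Competitive equilibria are not selected

Let $0<y_-<y_c$. We assume:

- **(i)** $B_{1,0}(x,y_c)=0$ for all $x\ge0$.
- **(ii)** For $0<y<y_c$ we have $B_{2,0}\ge0$, and $B_{1,0}(x,y)/x\to\infty$ as $x\to\infty$, locally uniformly in $y$.
- **(iii)** At $(y_-,y_-)$ we have $B_{1,0}=0$, $B_{2,0}>0$ and $B_{2,0}+B_{1,1}>0$. For $y$ near $y_-$ we have $|B_{0,1}|\le C(1+x)(1+|B_{1,0}|)$.

Condition (i) is our definition of a competitive level. It is stronger than the local condition $B_{2,0}\simeq0$ of [1], and it holds in the Cournot and tax games of that paper. Game (2) satisfies (i)–(iii) with $y_c=1$.

**Theorem 1.** *Assume (i)–(iii), and let $y_n\mathbf 1$ be Nash equilibria with $y_n\to y_c$. The barrier from $y_n\mathbf 1$ to $y_-\mathbf 1$ is $o(n)$. Moreover there is $\rho>0$ such that, for every large $n$, some neighbourhood $\mathcal U$ of $y_n\mathbf 1$ satisfies*

$$\limsup_{D\to0}D\log\nu_D(\mathcal U)\le-\rho n\tag{6}$$

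*for any stationary distributions $\nu_D$ of (1).*

In the proof we write $g=-B_{1,0}$.

### 4.1. Leaving the competitive level

Moving from $y_n\mathbf 1$ to $y_c\mathbf 1$ in unit time costs $o(n)$. Next let $\lfloor\epsilon n\rfloor$ players follow a path $\xi(t)$ and the others a path $z(t)$, both independent of $n$. With $y=(1-\epsilon)z+\epsilon\xi$, the action per player converges to

$$\frac14\int\Big[(1-\epsilon)\big(\dot z-g(z,y)\big)^2+\epsilon\big(\dot\xi-g(\xi,y)\big)^2\Big]dt.$$

We make this arbitrarily small. Fix a small $\delta$. By (ii) there is $H\ge y_c$ with $g(x,y)\le-x/\delta^2$ for $x\ge H$ and $y_-\le y\le y_c-\delta/2$. Then take $\epsilon$ small.

First move along $y=y_c$ until $z=y_-+2\delta$. By (i), this costs as little as we wish if done slowly. Now $\xi>H$.

Reset the time. Let $z$ decrease at unit speed to $y_-$ and stay there, while $\dot\xi=g(\xi,y)$. Stop when $\xi=H$. Since $g(\xi,y)\le g(0,y)\le C$, we have $\dot y\le-1/2$ for $t\le2\delta$. Hence for $t\ge\delta$,

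$$y\le y_c-\delta/2,\qquad \epsilon\xi\le y_c\,e^{-(t-\delta)/\delta^2}.$$

For $t\ge2\delta$ the control on $z$ has size $|g(y_-,y)|\le C\epsilon\xi$. So this stage ends in finite time and costs at most $C\delta$.

Finally, go to $(y_-,y_-)$ along a segment in unit time. This costs at most $C(\delta+\epsilon H)^2+C_H\epsilon$. Letting $\epsilon\to0$ and then $\delta\to0$ proves the first claim.

### 4.2. Leaving the other equilibrium

Put $y=\bar x$, $e=y-y_-$, $v_i=x_i-y$ and $\omega_i=|g(x_i,y)-g(y,y)|$. For small $e$, conditions (ii) and (iii) give some $\alpha>0$ with

$$e\,g(y,y)\le-\alpha e^2,\qquad \omega_i\ge\alpha|v_i|,\qquad \omega_i\le C|v_i|\ \text{ if }|v_i|\le1.$$

Let $Z=\frac R2\overline{v^2}+\frac12e^2$, so that $\dot Z=\overline{(Rv+e)\dot x}$. Distinguishing whether $|v_i|$ exceeds $2|e|/R$, we get $|e|\omega_i\le\frac R2|v_i|\omega_i+Ce^2/R$. For $R$ large, the monotonicity of $g$ in $x$ therefore gives

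$$\overline{(Rv+e)\,g(x,y)}\le-R\,\overline{|v|\omega}-\alpha e^2+|e|\bar\omega\le-\tfrac R2\overline{|v|\omega}-\tfrac\alpha2e^2.$$

Fix a small $\zeta>0$. On $\{Z\le2\zeta\}$ every $x_i$ is $O(\sqrt n)$. By (iii), the term $B_{0,1}/n$ then contributes at most $Cn^{-1/2}(1+\overline{|v|\omega})$ to $\dot Z$. The wall is inactive, because $f_i>0$ at $x_i=0$. Hence on this set

$$\dot Z\le-\tfrac\alpha4Z+Cn^{-1/2}+C\,\overline{w^2}.$$

Let $G=\{Z\le\zeta\}$. It follows that there are $\rho,T_0>0$ with the following property. Every path that starts in $G$ and has action at most $2\rho n$ stays in $\{Z\le3\zeta/2\}$, and has $Z\le\zeta/2$ at all times $t\ge T_0$.

### 4.3. Balance of fluxes

Suppose that $x\notin G$ can be joined to $y_-\mathbf 1$ with action at most $\rho n/2$. Continue this path by the free flow for a time $T_0$, and let $T$ be its total duration.

For small $D$, a process started in a small neighbourhood $\mathcal U$ of $x$ is in $G$ at time $T$ with probability at least $e^{-(\rho n/2+1)/D}$. A process started in $G$ is outside $G$ at time $T$ with probability at most $e^{-(2\rho n-1)/D}$. In a stationary state the fluxes into and out of $G$ are equal, so

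$$\nu_D(\mathcal U)\,e^{-(\rho n/2+1)/D}\le e^{-(2\rho n-1)/D}.$$

Thus (6) holds near every such $x$. Taking $x=y_n\mathbf 1$ proves Theorem 1. ∎

## 5. The barrier in the commons

**Theorem 2.** *In game (2), for all large $n$:*

*(a) The barriers from $y_0\mathbf 1$ to $y_-\mathbf 1$, and from $y_0\mathbf 1$ to $\{p=p_0\}$ for fixed $0<p_0\le1/2$, lie between $C^{-1}n^{1/(d-1)}$ and $Cn^{1/(d-1)}$.*

*(b) As $D\to0$, the stationary distribution converges to the point mass at $y_-\mathbf 1$.*

### 5.1. The lower bound

The untaxed game $u_i=\pi_i$ has drift $-\nabla\Phi$, where

$$\Phi=\tfrac n2p^2+\tfrac12\overline{x^2}$$

is the *Cournot potential*. Put $m_i=p-x_i/n=-\partial_i\Phi$. Consider the region $\Phi\le\eta PL$, for a small constant $\eta$. In it $p^2\le2\eta P^2$ and $|x|^2\le2\eta L^2$, where $|\cdot|$ is the Euclidean norm.

If $p\le2/n$, then $\psi(\pi_i)\ge1/4$ for all $i$. If $p\ge2/n$, then $|m|^2\ge n\bar m^2\ge np^2/4$. Since $d>3$ and $(PL)^{d-1}=n$, we also have

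$$\sum_im_i^2\pi_i^{d-1}\le2p^{d+1}|x|^{d-1}+2n^{-2}p^{d-1}|x|^{d+1}\le4(2\eta)^{d-1}np^2.$$

In both cases $\sum_i m_i^2\psi(\pi_i)\ge|m|^2/4$ if $\eta$ is small. Along any path in the region, therefore,

$$\dot\Phi\le-\tfrac14|m|^2+|m||w|\le|w|^2.\tag{7}$$

When $p<0$, the same computation is made with the sums restricted to players off the wall.

Since $\Phi(y_0\mathbf 1)\le1$, leaving the region costs at least $(\eta PL-1)/4$. This gives the lower bounds in (a).

### 5.2. Avalanches

Define $\Lambda$ by $b\Lambda^{d-2}=48$, and put

$$\ell(q)=\Lambda q^{-d/(d-2)},\qquad M(\ell)=\overline{(x-\ell)_+}.$$

**Lemma 1.** *Let a configuration have margin $q_0>0$, with $nq_0^2\ge2c$ and $\max_i x_i\le nq_0/2$. Suppose that*

$$M(\ell(q))\ge3q/2\tag{8}$$

*for $q_0\le q\le q_1$. Then the free flow raises the margin to $q_1$, and meanwhile all sizes stay at most $nq_0/2$.*

*Proof.* While $p\ge q_0$ we have $f(nq_0/2,p)\le0$, so the bound on sizes persists. Consequently $f_i\le p-\frac b2p^dx_i^{d-1}$.

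Suppose that $\dot p\ge4p$ on $[0,t)$, and write $p=p(t)\le q_1$. By (3), no player has grown by more than $p/4$. Hence $\overline{(x(0)-x(t))_+}\le5p/4$, and (8) gives $\overline{(x(t)-\ell(p))_+}\ge p/4$. Therefore

$$\dot p(t)\ge-p+\frac b2\,p^d\,\ell(p)^{d-2}\,\frac p4=5p.$$

By continuity, $\dot p\ge4p$ holds until $p=q_1$. ∎

**Lemma 2.** *Fix $y_-<q\le1/2$. For large $n$, every free orbit that starts with $p\ge q$ and $\max_ix_i\le nq/2$ converges to $y_-\mathbf 1$.*

*Proof.* We first show that this set is forward invariant. The bound on sizes persists as before. Let $\Theta$ be the tangent line to $\psi$ at $q(1-q)$. It lies above $\psi$ on $[0,\infty)$. For $x\le nq/2$,

$$f(x,q)/q\le\Theta(xq)+O(1/n).$$

For bounded $x$ this is clear. For large $x$ it follows from $f/q\le\psi/2\le\Theta$. Averaging at $p=q$ gives $\bar f/q\le\psi(q(1-q))+O(1/n)<0$, so $\dot p>0$ there.

By (5), all differences $x_i-x_j$ tend to zero. The limit set is thus a compact invariant subset of the diagonal segment $0\le y\le1-q$. On this segment $\dot y$ has the sign of $y_--y$, so the limit set is $\{y_-\mathbf 1\}$. ∎

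We now build configurations that satisfy (8). Put $K=\max(1,4^{d+2}\Lambda^{\mu-1})$. For $4\ell_*\le\lambda\le L$, a *ladder of height $\lambda$* has

$$\lceil Kn\lambda_k^{-\mu}\rceil\ \text{ players of size }\lambda_k=2^{-k}\lambda,\quad\text{for each }k\ge0\text{ with }\lambda_k\ge\ell_*.$$

Its contribution to $\bar x$ is at most $C\ell_*^{1-\mu}$. We fix the constant $\ell_*\ge10$ so that this is at most $1/100$. For $j\ge2$, its contribution to $\overline{x^j}$ is $O(\lambda^{j-\mu})$.

Suppose that every player of the ladder retains at least half his size. For $\ell_*\le\ell\le\lambda/4$, the rung with $4\ell\le\lambda_k<8\ell$ gives $M(\ell)\ge K\ell^{1-\mu}/64$. In that case

$$\text{(8) holds whenever }\ \ell_*\le\ell(q)\le\lambda/4.\tag{9}$$

### 5.3. A cheap path

Consider the following configuration with $p=0$. It contains a ladder of height $L$ and a block of $\lfloor0.045\,n/\ell_*\rfloor$ players of size $20\ell_*$. The other players, who are the majority, have a common size between $0.09$ and $1$.

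*Preparation.* Going from $y_0\mathbf 1$ to $\mathbf 1$ costs $O(1)$. On $\{p=0\}$ the drift is $-x/n$. A segment from $x$ to $x'$ in this set, traversed in time $n$, thus costs at most $C(|x|^2+|x'|^2)/n$. Our configuration is therefore reached at cost $O(L^{2-\mu})=O(PL)$.

*Trigger.* Let $q_0=HP$, where the constant $H\ge4$ is so large that $\ell(q_0)\le L/4$. Raise $p$ linearly to $q_0$ in a fixed short time, controlling only the majority. For the uncontrolled players, as long as $1\le x\le2L$,

$$|f|\le CP\big(1+(Px)^{d-1}\big)\le Cx.$$

If the time is short enough, their sizes change by at most ten percent. Their contribution to $\bar f$ is $O(P+P^dL^{d-1-\mu})=O(P)$. Each member of the majority therefore needs a control $O(P)$, and the action is $O(nP^2)$.

*Collapse.* Condition (8) now holds for $q_0\le q\le1/2$. If $\ell(q)\ge\ell_*$, this is (9). Otherwise the block gives $M(\ell(q))\ge17\times0.045-o(1)>3/4$. By Lemmas 1 and 2, the free flow converges to $y_-\mathbf 1$. This completes the proof of (a).

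### 5.4. Selection

Part (b) must exclude every other attractor, including asymmetric ones. We show that the barrier to $y_-\mathbf 1$ is $o(n)$, uniformly in the starting point.

Suppose first that $p=0$. The control $w_i=1/n$ gives $\dot x=(\mathbf 1-x)/n$. After a time $n\log n$, at cost $\frac14\log n$, we are within distance 1 of $\mathbf 1$, and we continue as in Section 5.3. If $p<0$, then $f_i\le-x_i/n$, so the free flow reaches $p=0$.

Suppose now that $p>0$, and fix a small $\epsilon$. Apply $w_i=\epsilon$ to everyone for at most a time $T=C_1/\epsilon$. This costs at most $C_1\epsilon n$. We may assume that $p$ stays positive.

The order of the players is preserved. The smallest size $z$ lies in $[0,1]$, and $f(z,p)\ge-C$. If the constant $C_1$ is large, the set $\mathcal T$ of times at which $f(z,p)\le-\epsilon/2$ must then have measure at least 1. At these times $\psi(p(1-p))\le\psi(zp)\le-\epsilon/2$. Hence $p\ge q_1$ on $\mathcal T$, for some $q_1\in(y_-,1/2]$ independent of $n$. Fix $y_-<q<q_2<q_1$.

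Let $\theta=\max_i x_i/n$. We claim that at some time

$$p\ge q_2,\qquad\theta-p\le Cn^{2-d}.\tag{10}$$

Note that $\dot\theta\ge-1/n$ whenever $\theta\ge p$. Start from the first time in $\mathcal T$. If $\theta\le p$ then or later, the first such moment has $p\ge q_1-T/n$, and (10) holds. Otherwise $\int_{\mathcal T}\dot\theta\,dt\le2$. At some time in $\mathcal T$ we then have $(\theta-p)|\psi(n\theta p)|\le2n$, which again gives (10).

At that time, switch off the common control. Apply $w_i=-Rn$ to each player above $nq/2$ until he reaches $nq/2$. There are at most $2/q$ of them. While $p\ge q$, the others stay below that level and have $f_i\le1$.

For the controlled players, $-\psi(\pi_i)$ has order $n^{d-1}$, and initially $m_i\ge-Cn^{2-d}$. For a large constant $R$, it follows that

$$\dot x_i/n\le-3-C^{-1}n^{d-2}(m_i)_+,\qquad\dot p\ge-1,\qquad\dot m_i\ge2+C^{-1}n^{d-2}(m_i)_+.$$

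The last inequality preserves the lower bound on $m_i$. Since $m_i\le1$, it also shows that this stage lasts $O(n^{2-d}\log n)$. So $p$ stays above $q$, and the cost is $O(n^{4-d}\log n)=o(n)$. Lemma 2 finishes the path. As $\epsilon$ was arbitrary, the barrier is uniformly $o(n)$.

Finally, $x\cdot f\le C_n-|x|^2/n$ on the orthant. Hence the stationary distribution exists, is unique, and is tight as $D\to0$. Its limit points are invariant under the free flow, and by Section 4.3 they are carried by $G$. For small $\zeta$, Lemma 2 with $q=1/2$ applies to all of $G$. This proves (b). ∎

### 5.5. Discussion

The path of Section 5.3 never uses the wall. The upper bound in (a) therefore also holds with strategies on the whole line, as in [1].

Superlinearity is essential. For $b=0$ and $a>0$ one has $\dot p\le-p+1/n+ap^2+|\bar w|$ whenever $p\ge0$, so the barrier has order $n$. An arbitrarily small quartic term lowers it to order $n^{1/3}$. How large $n$ must be depends, of course, on $b$.

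## 6. The distribution of sizes

The ladder was a choice. We now ask how far its shape is forced.

**Theorem 3.** *In game (2), fix $0<p_0\le1/2$ and $H\ge1$. Suppose that a path starts with $p\le HP$, keeps $p\ge P/H$, reaches $p_0$, and has action at most $Hn^{1/(d-1)}$. Then its initial configuration satisfies*

$$\overline{\min\big(x^{d-1}\ell^{2-d},\,x\big)}\ \ge\ C^{-1}\ell^{1-\mu}\qquad\text{for }C\le\ell\le L/C.\tag{11}$$

This applies to every escape from $y_0\mathbf 1$ whose action has the optimal order, viewed from its last passage through $p=P$. For a Pareto law of exponent $\mu$, the two sides of (11) have the same order. For a Pareto law with a lighter tail, (11) fails at large $\ell$.

Call a configuration *supercritical* if its free orbit reaches a margin greater than $p_0$. Let $\Phi_n^*$ be the infimum of $\Phi$ over such configurations. A *nucleus* is a supercritical configuration with $\Phi\le\Phi_n^*+1$.

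The untaxed market has stationary density proportional to $e^{-\Phi/D}$, and the supercritical set is open. So a sample from that market, conditioned to collapse under the taxed free flow, is a nucleus with probability tending to one as $D\to0$.

**Theorem 4.** *In game (2), let $p_0>0$ be fixed and sufficiently small. For large $n$, $\Phi_n^*$ has order $n^{1/(d-1)}$, and the $k$-th largest size in every nucleus satisfies*

$$C^{-1}(n/k)^{1/\mu}\le x_{(k)}\le C\,(n/k)^{1/\mu}\qquad\text{for }1\le k\le n/C.$$

### 6.1. The tail cannot be lighter

We prove Theorem 3. Put $q=\ell^{1-\mu}$ and $\chi(x)=\min(x^{d-1}\ell^{2-d},x)$. For $C$ large we have $2HP\le q\le p_0$ and $\ell\le L/(4H)$.

Let $t$ be the first time at which $p(t)+\frac14\int_0^tp=q$. Then $\int_0^tp\le4q$ and $t\le4Hq/P$. By Cauchy–Schwarz, the quantities $V_i=\int_0^t|w_i|$ satisfy $\bar V\le4H\sqrt{qP}$.

Put $X_i=x_i(0)+4q+V_i$. If $X_i\le\ell$, then (3) gives $x_i\le X_i\le np/4$ on $[0,t]$. In that case (4) gives

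$$x_i(0)-x_i(t)+\frac14\int_0^tp\ \le\ 4C_0\,q^dX_i^{d-1}+V_i.$$

For every player the left side is at most $X_i$. Since $q^d=\ell^{2-d}$, it is always at most

$$C\chi(X_i)+V_i\le C\big(\chi(x_i(0))+\chi(4q)+V_i\big).$$

Averaging over players,

$$q-p(0)\le C\,\overline{\chi(x(0))}+Cq\,\ell^{2-d}+C\sqrt{qP}.$$

This gives (11) when $\ell$ and $q/P$ are large. ∎

### 6.2. The orbit of a nucleus

We turn to Theorem 4. By (7) and the configuration reached after the trigger in Section 5.3, $\Phi_n^*$ has order $PL$, with constants independent of $p_0$. A nucleus therefore has

$$|p(0)|\le CP,\qquad\overline{x(0)^2}\le CPL.\tag{12}$$

We follow its free orbit until the margin first exceeds $p_0$, and establish three facts.

*The integral of the margin is bounded.* Consider any free orbit while $8/n\le p\le p_0$. The smallest size $z\in[0,1]$ has $\dot z\ge p/4$, so

$$\int p\,dt\le4.\tag{13}$$

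*The margin stays above $hP$, for a constant $h>0$.* Averaging (4) gives

$$\dot p\le-\frac p2+\frac1n+C_0\,p^d\;\overline{x^{d-1}1_{x\le np}}.$$

This is negative at $p=8/n$. The orbit of a nucleus therefore stays above that level.

Let $t$ be a time at which $p$ equals its running minimum. By (3) and (13), $\min(x_i(t),np(t))\le x_i(0)+4$. Using (12), we find at such a time

$$\dot p\le-\tfrac38p+Cp^d(np)^{d-3}PL=p\Big(-\tfrac38+C(p/P)^{2d-4}\Big).$$

If $p$ were ever at most $hP$, with $h$ small, it would thus keep decreasing to $8/n$. This is impossible.

*Small players hardly move.* Introduce the clock $s=\int p^d\,dt$. For $4\le\lambda\le hL/4$, put

$$s^*=2^{-d}b^{-1}\lambda^{2-d}.$$

Take any margin with $hP\le p\le p_0$ that satisfies (13). Let $\dot z=f(z,p)$, with $0\le z(0)\le\lambda$. Then

$$z(0)/2\le z\le z(0)+4\qquad\text{for }s\le s^*.\tag{14}$$

The upper bound follows from (3). The lower bound follows from $\dot z\ge-z(ap^2+bp^dz^{d-2})$, since $4ap_0+b(2\lambda)^{d-2}s^*\le1/2$.

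### 6.3. The tail cannot be heavier

**Lemma 3.** *There are constants $\ell_0$ and $C_2$ with the following property. If a nucleus has $\overline{x1_{x\le\ell}}\ge1/2$, where $\ell_0\le\ell\le L/\ell_0$, then*

$$S:=\overline{x^21_{x\le\ell}}\le C_2\,\ell^{2-\mu}.$$

*Proof.* Suppose not. We rearrange the players of $J=\{i:x_i\le\ell\}$ to get a supercritical configuration $\tilde x$ with $\Phi(\tilde x)<\Phi(x)-1$. Write $\langle\cdot\rangle=\frac1n\sum_{i\in J}$ and

$$\Gamma=\langle x^{d-1}\rangle\le\ell^{d-3}S\le\ell^{d-2}.$$

**Step 1: the rearrangement.** Fix $A$ with $4^dA^{3-d}\le1/32$, and put $\lambda=A\ell$. Within $J$, form a ladder of height $\lambda$, and give $\lceil4^dn\Gamma\lambda^{1-d}\rceil$ further players the size $\lambda$. Together these contribute less than $1/2$ to $\bar x$.

The remaining players of $J$ number at least $n/2$. Give them the common size, between 0 and 2, that leaves $\bar x$ unchanged. Then

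$$\tilde S:=\langle\tilde x^2\rangle\le S/32+C\lambda^{2-\mu},\qquad\langle\tilde x^{d-1}\rangle\ge4^d\Gamma+K\lambda^{d-1-\mu}.$$

For $C_2$ large, $\tilde S\le S/16$ and $S\ge256$. So $\Phi$ has dropped by more than 1.

It remains to show that $\tilde x$ is supercritical. We compare the two free orbits at equal values of their own clocks, for $s\le s^*$, until either margin first exceeds $p_0$.

**Step 2: at the old margin, the new population cuts back more.** Let $\hat x_i$ start from $\tilde x_i(0)$ and be driven by the old margin $p$. Thus $\hat x_i=x_i$ outside $J$. Put $E=\langle x-\hat x\rangle$, so that $E(0)=0$. With $r=x/(np)$ we can write

$$f=p-\Big(\frac1n+ap^2\Big)x+\frac{ap}nx^2-b(1-r)p^dx^{d-1}.$$

In $J$ we have $r\le1/2$. By (14),

$$\langle x^2\rangle-\langle\hat x^2\rangle\ge S/4-2\tilde S-32\ge0.$$

For $\ell_0$ large, (14) also gives

$$\langle(1-\hat r)\hat x^{d-1}\rangle-\langle(1-r)x^{d-1}\rangle\ge2^{-d}\big(4^d\Gamma+K\lambda^{d-1-\mu}\big)-2^{d-2}\big(\Gamma+4^{d-1}\big)\ge2^{-d-1}K\lambda^{d-1-\mu}.$$

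Moreover $\int(1/n+ap^2)\,dt\le4/(hL)+4ap_0\le1/2$. Integrating the equation for $E$, we obtain

$$E(s)\ge2^{-d-2}bK\lambda^{d-1-\mu}\,s=4^{-d-1}K\lambda^{1-\mu}\,s/s^*.\tag{15}$$

**Step 3: feedback preserves this advantage.** We claim that

$$\tilde p\ge p+E.\tag{16}$$

In the clock $s$, sizes obey $dx/ds=p^{-d}f(x,p)$. A direct computation gives $-\partial_p(p^{-d}f)=p^{-d}\kappa$, where

$$\kappa(x,p)=(1-r)\big(d-1-(d-2)a\pi\big)-r\psi(\pi).$$

For $p\ge hP$ and large $n$,

$$\kappa\ge\tfrac12-da\,xp\ \text{ if }x\le hL/2,\qquad\kappa\ge0\ \text{ if }x\ge hL/4.\tag{17}$$

The first bound uses $r\le1/2$. For the second, note that $\kappa\ge\frac b2r\pi^{d-1}-d(r+a\pi)$. Both $\pi$ and $r\pi^{d-2}\ge C^{-1}P^{-2}$ tend to infinity with $n$.

Put $\delta_i=\hat x_i-\tilde x_i$. Then $\tilde p-p=E+\bar\delta$, $\delta_i(0)=0$, and

$$\frac{d\delta_i}{ds}=p^{-d}\big(f(\hat x_i,p)-f(\tilde x_i,p)\big)+\int_p^{\tilde p}u^{-d}\kappa(\tilde x_i,u)\,du.$$

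Suppose that $\tilde p\ge p$ on $[0,s]$, and put $\sigma=\int_p^{\tilde p}u^{-d}du$. Until $\tilde x_i$ is first at most $hL/4$, the forcing term is non-negative, so $\delta_i\ge0$. From then on $\tilde x_i\le hL/4+4\le hL/2$, by (3) and (13). By (5), the first term is then non-negative whenever $\delta_i<0$. So (17) gives, for every player,

$$\delta_i(s)\ge-da\,p_0\int_0^s\tilde x_i\,\sigma.$$

At least half of the players start with $\tilde x_i\le2$. For them $\hat x_i,\tilde x_i\le6$, so $\kappa\ge1/4$ and $\partial_xf\ge-1/n-Cp^2$. The time integral of the last bound is at least $-1/2$. Hence these players have $\delta_i(s)\ge\frac18\int_0^s\sigma$. For small $p_0$, averaging gives

$$\bar\delta(s)\ge\Big(\frac1{16}-da\,p_0\Big)\int_0^s\sigma\ge0.$$

The difference $\tilde p-p$ starts at zero with positive derivative. By (15) and the last inequality, it cannot return to zero. This proves (16).

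In particular, the old margin cannot exceed $p_0$ before the new one does. We may therefore assume that both stay at most $p_0$ up to $s^*$.

**Step 4: no large player survives.** A player with $x>np$ expands under the tax and could block the avalanche. We show that $\tilde x_i(s^*)\le hL/2$ for all $i$.

Otherwise some $i\notin J$ has $x_i\ge\tilde x_i>hL/4$ throughout $[0,s^*]$, by Step 3. In either system,

$$\frac1{d-2}\,\frac{d}{ds}x_i^{2-d}=(1-r)\big(b+O(\pi^{2-d})\big).$$

By (13), the error term satisfies

$$\int(1+r)\pi^{2-d}ds=\int\big(x_i^{2-d}p^2+x_i^{3-d}p/n\big)\,dt\le CL^{2-d}.$$

So the integrals of $r$ and $\tilde r$ over $[s^*/2,s^*]$ both equal $s^*/2+O(L^{2-d})$. For $\ell_0$ large, both are at least $s^*/4$. On the other hand, (16) gives $r-\tilde r\ge\tilde rE/p$.

We need an upper bound on the old margin. By (4) and (14), a player with $x_j(0)\le\lambda$ loses at most

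$$C_0s^*(x_j(0)+4)^{d-1}\le C(x_j(0)+4)^2/\lambda.$$

Any other player loses at most $x_j(0)\le x_j(0)^2/\lambda$. By (12), $p\le CPL/\lambda$ up to $s^*$.

With (15), this gives $E/p\ge C^{-1}(\lambda/L)^{2-\mu}$ on $[s^*/2,s^*]$. Integrating $r-\tilde r$ over this interval, we find

$$\lambda^{2-d}(\lambda/L)^{2-\mu}\le CL^{2-d},\qquad\text{that is,}\qquad(L/\lambda)^{d-4+\mu}\le C.$$

Here $C$ does not depend on $\ell_0$. Since $d-4+\mu>0$ and $L/\lambda\ge\ell_0/A$, this is false for $\ell_0$ large.

**Step 5: the ladder completes the collapse.** At $s^*$, all new sizes are at most $hL/2\le n\tilde p/2$, and $n\tilde p^2\ge2c$. By (14), every player of the ladder retains half his size. By (15), (16) and the choice of $K$,

$$\tilde p\ge4\Lambda^{\mu-1}\lambda^{1-\mu},\qquad\text{so that}\qquad\ell(\tilde p)\le\lambda/4.$$

For small $p_0$ we also have $\ell(2p_0)\ge\ell_*$. By (9) and Lemma 1, the new margin reaches $2p_0$. So $\tilde x$ is supercritical with $\Phi(\tilde x)<\Phi_n^*$, a contradiction. ∎

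### 6.4. Pareto's law

Let $N(\ell)$ count the players of a nucleus with size at least $\ell$. Let $\ell_1$ be the smallest $\ell\ge\ell_0$ with $\overline{x1_{x\le\ell}}\ge1/2$.

For all $\ell\ge\ell_1$ we have $\overline{x^21_{x\le\ell}}\le C\ell^{2-\mu}$. This follows from Lemma 3 when $\ell\le L/\ell_0$, and from (12) otherwise. Summing over dyadic ranges gives

$$\overline{x1_{x\ge\ell}}\le C\ell^{1-\mu},\qquad N(\ell)\le Cn\ell^{-\mu}.\tag{18}$$

If $\ell_1>\ell_0$, then $\overline{x1_{x\ge\ell_1}}\ge1/2-p(0)\ge1/4$, so (18) forces $\ell_1\le C$. After enlarging $C$, (18) therefore holds for all $\ell>0$. This is the upper bound in Theorem 4.

By Section 6.2, Theorem 3 applies to the free orbit of the nucleus. By (18), the players outside $[\epsilon\ell,\ell/\epsilon]$ contribute at most

$$C\big(\epsilon^{d-1-\mu}+\epsilon^{\mu-1}\big)\,\ell^{1-\mu}$$

to the left side of (11). The others contribute at most $(\ell/\epsilon)N(\epsilon\ell)/n$. Fixing $\epsilon$ small, we obtain

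$$N(\ell)\ge C^{-1}n\ell^{-\mu}\qquad\text{for }C\le\ell\le L/C.$$

This gives the lower bound on $x_{(k)}$ for $C\le k\le n/C$. The remaining ranks follow by monotonicity, and Theorem 4 is proved. ∎

## 7. Conclusions

A free energy built on the average strategy assumes that players change equilibrium together. Near a competitive equilibrium they need not, because inequality costs almost nothing there. Under conditions (i)–(iii), the predicted barrier of order $n$ disappears and the competitive equilibrium is not selected.

For the bistable commons with a convex quartic tax, the barrier has order $n^{1/3}$ and the Pareto dominant equilibrium is selected. The critical nuclei have $x_{(k)}$ of order $(n/k)^{2/3}$. Pareto's law thus does appear in the model of [1], from additive noise alone. It describes the rare states that are about to collapse, and its exponent depends only on the degree of the tax.

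Three questions remain open.

- The two-sided Pareto law is proved for nuclei. Along paths of least action, where the noise keeps acting during the collapse, we have proved only the one-sided bound (11).
- We take $D\to0$ before $n\to\infty$. At fixed $D$ the entropy of the size distribution enters, and the exponents may change.
- Theorem 1 covers taxes of degree $2<d\le3$, but we have not determined the order of the barrier in that range.
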